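# How Much Memory Does Self-Play Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-play algorithms for two-player zero-sum Markov games are called memory efficient when they store no more than a Q-table. Such a table has $SABH$ entries, for $S$ states, $A$ and $B$ actions, and horizon $H$. We determine how much memory is actually required: learning an $\varepsilon$-approximate Nash equilibrium from polynomially many episodes takes
$$\widetilde\Theta\big(SH\min\{A,\,B,\,H^3/\varepsilon^2\}\big)\ \text{bits}.$$
Our main algorithm, *Pool-Nash-V*, returns independent Markov policies after $\widetilde O(H^5S(A+B)/\varepsilon^2)$ episodes, which is the rate of V-learning. It stores $\widetilde O(SH\min\{A+B,H^3/\varepsilon^2\})$ bits, so at a fixed accuracy its memory is polylogarithmic in the number of actions. It allows adversarial initial states, has no burn-in cost, and takes polylogarithmic amortized time per step. The lower bound holds even with unlimited samples and history-dependent output policies. As a special case, matrix games can be solved in $\widetilde O((A+B)/\varepsilon^2)$ time and $\widetilde O(1/\varepsilon^2)$ space simultaneously.

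## 1 Introduction

In self-play, one learner controls both sides of an unknown game and tries to find policies that no opponent can exploit. Its costs are samples, time and memory. For two-player zero-sum Markov games, memory has been assessed by counting the tables that an algorithm keeps.

The model-based Nash-VI (Liu et al., 2021) keeps a transition model with $S^2ABH$ entries. ME-Nash-QL (Li et al., 2024) keeps $O(SABH)$ numbers, which its authors describe as minimal provided that Q-values are stored. The monotone variant of V-learning (Jin et al., 2021) stores no Q-values, but it still keeps a weight for every action at every state. These weights appear hard to avoid. An equilibrium may require mixing, and an action that looks useless now can become the best reply once the opponent's strategy or the later values change. This leads to the following question.

> *How many bits must a self-play algorithm store, and can it learn with that many without needing more samples?*

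**Table 1.** Costs of finding a Markov $\varepsilon$-approximate Nash equilibrium, omitting logarithmic factors and lower-order terms. Earlier bounds are as reported by their authors, converted to episodes. The space and time for V-learning are our own count for an implementation with running averages.

| Algorithm | Episodes | Space | Time per step |
|---|---|---|---|
| Nash-VI | $H^3SAB/\varepsilon^2$ | $S^2HAB$ | $\mathrm{poly}(SAB)$ |
| ME-Nash-QL | $H^3SAB/\varepsilon^2$ | $SHAB$ | $\mathrm{poly}(AB)$ |
| Monotone V-learning | $H^5S(A+B)/\varepsilon^2$ | $SH(A+B)$ | $A+B$ |
| **Theorem 1** | $H^5S(A+B)/\varepsilon^2$ | $SH\min\{A+B,H^3/\varepsilon^2\}$ | $1$ (amortized) |
| **Theorem 3** | polynomial | $SH\min\{A,B\}$ | polynomial |
| **Lower bound (Theorem 2)** | any | $SH\min\{A,B,H^3/\varepsilon^2\}$ | any |

### 1.1 Contributions

- We determine the space complexity of self-play in all of $S,A,B,H,\varepsilon$, up to logarithmic factors. Beyond $H^3/\varepsilon^2$ actions, further actions cost only logarithmic factors.
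- We attain this space at the sample complexity of V-learning whenever $A$ and $B$ are comparable, or both exceed $H^3/\varepsilon^2$. In the remaining, unbalanced case we attain it with a larger polynomial number of episodes.
- We introduce an audit that certifies a strategy against every action while tracking only a small pool of actions. Its analysis shows that all the pools together cannot be much larger than the rest of the learner's memory.

### 1.2 Related work

**Markov games.** The rate of V-learning is the best published online bound known to us that is linear in $A+B$; see Chen et al. (2026) for a survey. We use the monotone value estimates of Jin et al. (2021) and the slowly growing stages of Zhang et al. (2020).

**Matrix games.** Approximate equilibria supported on $O(\log(AB)/\varepsilon^2)$ actions always exist (Althöfer, 1994; Lipton and Young, 1994). Grigoriadis and Khachiyan (1995), whose sampling step we use, find one in time $\widetilde O((A+B)/\varepsilon^2)$ while storing $A+B$ weights. Recomputing the weights from the sampled history lowers the space to $\widetilde O(\varepsilon^{-2})$ but raises the time to $\widetilde O((A+B)/\varepsilon^4)$. Clarkson et al. (2012) give these low-space bounds for the analogous problem of linear classification. Our audit removes the extra factor $\varepsilon^{-2}$ for matrix games.

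**Online learning with small memory.** Pools of experts appear in Peng and Zhang (2023) and Peng and Rubinstein (2023). The latter show that sublinear regret with $n$ experts against an adaptive adversary requires about $\sqrt n$ memory. That bound does not apply here, because a self-play learner can replay the opponent's past actions.

**Borrowed tools.** We use the Prod update (Cesa-Bianchi et al., 2007), a floor on the weights in the spirit of fixed share (Herbster and Warmuth, 1998), and dyadic intervals (Daniely et al., 2015). Doubling the sampling probability of a repeatedly violated constraint is due to Clarkson (1995). Controlling adaptivity by description length is standard (Dwork et al., 2015).

## 2 Problem Formulation

The game has $S$ states and horizon $H$. The max-player has $A$ actions and the min-player has $B$. We call a pair $(h,s)$ a *site*. Playing $(a,b)$ there produces an outcome $(r,s')$ from an unknown law that depends only on $(h,s,a,b)$. The reward $r\in[0,1]$ has logarithmically many bits.

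The learner controls both players for $K$ episodes. The initial state $s_1^k$ of episode $k$ may depend arbitrarily on the past.

**Value function and best response.** Let $V_1^{\mu,\nu}(s)$ be the expected total reward from $s$ under policies $\mu,\nu$. Put $V_1^{\dagger,\nu}=\sup_\mu V_1^{\mu,\nu}$ and $V_1^{\mu,\dagger}=\inf_\nu V_1^{\mu,\nu}$.

**Learning objective.** We use the equilibrium criterion of Li et al. (2024). For a fixed initial state it is the usual duality gap.

**Definition 1.** The output $(\mu,\nu)$ is an *$\varepsilon$-approximate Nash equilibrium* if $\frac1K\sum_{k=1}^K(V_1^{\dagger,\nu}-V_1^{\mu,\dagger})(s_1^k)\le\varepsilon$.

**Definition 2.** A learner *uses $M$ bits* if its state always fits in $M$ bits and its final state determines its output. It may draw fresh random bits at any time.

**Notation.** $\widetilde O$ hides factors polylogarithmic in $S,A,B,H,1/\varepsilon,1/\delta$. We write $\lceil z\rceil_\xi$ for $z$ rounded up to a multiple of $\xi$. At a given site, $\mathbb E_{a,b}$ is the expectation over the outcome of $(a,b)$. Distributions in the subscript mean that the actions are drawn from them independently. A superscript $k$ on an estimate refers to the start of episode $k$.

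## 3 Algorithm and theoretical guarantees

### 3.1 Algorithm description

In the algorithm and its analysis we divide rewards by $H$, so that $r\in[0,1/H]$. For a large absolute constant $C_1\ge64$, set
$$\eta=\frac1{\lceil C_1H/\varepsilon\rceil},\qquad \alpha=\frac\eta H,\qquad L=\Big\lceil20\log_2\frac{2SABHK}{\eta\delta}\Big\rceil,\qquad \ell=\lceil\log_2(A+B)\rceil,$$
$$\xi=2^{-L},\qquad \Gamma=7L^5,\qquad W=2L^4(A+B),\qquad N_{\max}=H\Gamma/\eta^2 .$$
Note that $\ell\le L-10$. Define $N_1=2H$ and $N_{i+1}=\min\{N_i+\lfloor N_i/(2H)\rfloor,N_{\max}\}$. For $c\in\{0,2,4\}$ let
$$g_c(x)=1+\eta x-c\eta^2x^2 .$$
These functions are positive and increasing on $[-1,1]$.

Each site keeps a nonincreasing estimate $\overline V_h(s)$ and a nondecreasing estimate $\underline V_h(s)$. Both vanish at step $H+1$. The site runs its own copy of Algorithm 1, which advances only when the site is visited. The call $\mathrm{query}(a,b,U)$ spends one visit playing $(a,b)$ and returns $r+U(s')-v\in[-1,1]$, where $v$ is set in line 2.

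We display the max-player's side. The min-player does the same with the roles exchanged, with reward $1/H-r$, and with upper estimate $(H-h+1)/H-\underline V_h$. Lines 4–5 are shared. The two sides perform lines 6–11 one after the other, and lines 12–13 together.

**Algorithm 1: Pool-Nash-V at site $(h,s)$**

Initialize $\overline V_h(s)\leftarrow(H-h+1)/H$, and let $\nu_h(\cdot|s)$ be any pure action.

1. **For** run $i=1,2,\dots$:
2. &emsp;Set $v\leftarrow\overline V_h(s)$. Reset the pool to a single action, with weight $\xi$.
3. &emsp;**For** round $t=1,\dots,N_i$, with $x_t,y_t$ the normalized weights of the two pools:
4. &emsp;&emsp;*Play.* On each of $HW$ visits, play independent draws $a\sim x_t$, $b\sim y_t$.
5. &emsp;&emsp;Draw $a_t\sim x_t$ and $b_t\sim y_t$.
6. &emsp;&emsp;*Update.* For each pooled $a$, set $X_t(a)\leftarrow\mathrm{query}(a,b_t,\overline V_{h+1})$, using the estimate current at that visit.
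7. &emsp;&emsp;Set $\kappa_t\leftarrow\lceil\sum_ax_t(a)g_0(X_t(a))\rceil_\xi$. Give each pooled $a$ the weight $\lceil x_t(a)g_0(X_t(a))/\kappa_t\rceil_\xi$.
8. &emsp;&emsp;Record $(b_t,\kappa_t,\tau_t)$, where $\tau_t$ is the current episode. Write $U_t=\overline V_{h+1}^{\tau_t}$.
9. &emsp;&emsp;*Audit.* **For** each of the $A$ actions $a$, **if** $\mathrm{check}(a,t)=1$ (an *alarm*):
10. &emsp;&emsp;&emsp;*Recount.* Set $R\leftarrow\sum_{u\le t}\mathrm{check}(a,u)$, using new queries.
11. &emsp;&emsp;&emsp;With probability $\min\{1,2^{\lfloor R/L^2\rfloor-\ell}\}$, add $a$ to the pool with weight $\xi$ if it is absent.
12. &emsp;Compute $\Delta$, an upper approximation of $(\Gamma+\sum_t\ln\kappa_t)/(\eta N_i)$ with error at most $\alpha$.
13. &emsp;If $\Delta<0$, set $\overline V_h(s)\leftarrow\max\{0,\lceil v+\Delta/2\rceil_\alpha\}$ and let $\nu_h(\cdot|s)$ be the empirical distribution of $b_1,\dots,b_{N_i}$.

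After $K$ episodes, output the current $(\mu,\nu)$.

**Algorithm 2: $\mathrm{check}(a,t)$**

For every dyadic interval $I=\{j2^p+1,\dots,(j+1)2^p\}$ that ends at $t$, compute
$$\sum_{u\in I}\ln\frac{g_2(\mathrm{query}(a,b_u,U_u))}{\kappa_u}$$
with error at most $1$. The test on $I$ *fires* if the result exceeds $4L$. Return $1$ if some test fires, and $0$ otherwise.

**Old estimates.** The vectors $U_t$ are never copied. Each site logs the episode and new value of every change of its estimates, so $U_t(s')$ can be looked up from $\tau_t$. Each estimate changes at most $1/\alpha$ times.

**Small action sets.** If $A+B\le H^3/\varepsilon^2$, we use *small mode*. The pools start with all actions, lines 8–11 are skipped, and no logs are kept. For lines 12–13 it suffices to keep $\sum_t\ln\kappa_t$ and the counts of the $b_t$.

**Why the audit is cheap.** We would like to admit the actions that raise alarms repeatedly, but we cannot store a counter for every action. Line 10 estimates the counter by repeating the past tests. This is expensive, but it happens only after an alarm, and an action that raises many alarms is admitted and then almost stops raising them.

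### 3.2 Main results

All three theorems use the original reward scale.

**Theorem 1.** Let $\varepsilon\in(0,H]$ and $\delta\in(0,1)$. For some $K=\widetilde O(H^5S(A+B)/\varepsilon^2)$, with probability at least $1-\delta$, Pool-Nash-V outputs a Markov $\varepsilon$-approximate Nash equilibrium, runs in total time $\widetilde O(KH)$, and uses
$$\widetilde O\big(SH\min\{A+B,\,H^3/\varepsilon^2\}\big)\ \text{bits}.$$

Halting when the space bound is exceeded makes that bound deterministic.

**Theorem 2.** Let $S\ge2$, $H\ge3$, $A,B\ge4$ and $\varepsilon\le H/1024$. Suppose that a learner using $M$ bits outputs an $\varepsilon$-approximate Nash equilibrium with probability at least $1/2$ in every game of this size with a fixed initial state. Then, for an absolute constant $c>0$,
$$M\ge c\,SH\min\{A,B,H^3/\varepsilon^2\}-1 .$$
This holds for any number of episodes, and for history-dependent output policies.

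**Theorem 3.** For $\varepsilon\in(0,H]$ and $\delta\in(0,1)$, a Markov $\varepsilon$-approximate Nash equilibrium can be learned with probability $1-\delta$ using $\widetilde O(SH\min\{A,B\})$ bits, with episodes and time polynomial in $S,A,B,H,1/\varepsilon,\log(1/\delta)$.

The better of the space bounds in Theorems 1 and 3 matches Theorem 2 up to logarithmic factors. Taking $S=H=1$ in Theorem 1 gives the following.

**Corollary 1.** An $A\times B$ matrix game with entries in $[0,1]$, observed exactly or through bounded unbiased samples, can be solved to accuracy $\varepsilon$ with high probability in $\widetilde O((A+B)/\varepsilon^2)$ time and $\widetilde O(1/\varepsilon^2)$ bits.

**Scope.** The guarantees concern the output policies. We do not bound the exploitability of the policies used for exploration, and we do not claim that the factor $H^5$ is optimal.

## 4 Analysis

We prove Theorem 1 from four lemmas. Appendix A defines a concentration event $\mathcal E$ of probability at least $1-\delta/2$. Statements about the max-player also hold for the min-player by symmetry.

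**Step 1: the audit covers every action.**

**Lemma 1.** On $\mathcal E$, a run of $N$ rounds makes at most $WN$ queries. If the run finishes, then for every action $a$, pooled or not,
$$\sum_{t=1}^N\mathbb E_{a,b_t}\big[\eta Z_t-6\eta^2Z_t^2\big]\le\Gamma+\sum_{t=1}^N\ln\kappa_t,\qquad Z_t=r+U_t(s')-v .$$

**Step 2: the pools are small.** A single pool can be large, because the later estimates can adapt to it. However, all sites share the description of those estimates, and this lets us bound the total.

**Lemma 2.** Outside small mode, on $\mathcal E$ and a further event of probability at least $1-\delta/2$, the pools always hold $O(SHN_{\max}L^5)$ actions in total.

**Step 3: the estimates certify the output.** The quadratic term in Lemma 1 costs $O(\eta)$ over a whole episode, rather than at each step. This is why runs of length $\widetilde O(H^3/\varepsilon^2)$ suffice.

**Lemma 3.** On $\mathcal E$, at all times, $V_1^{\dagger,\nu}\le\overline V_1+6\eta$ and $V_1^{\mu,\dagger}\ge\underline V_1-6\eta$.

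**Step 4: the estimates approach each other.** Let $G_h=\max\{\overline V_h-\underline V_h,0\}$, which is nonincreasing in time. Put $\Phi_h=\sum_kG_h^k(s_h^k)$.

**Lemma 4.** On $\mathcal E$, $\Phi_1=O(\eta K+H^3S(A+B)L^{10}/\eta)$.

**Step 5: combining the bounds.** By Lemmas 3 and 4 and the monotonicity of $G_1$, the average gap of the output, in the original scale, is at most
$$H\Big(\frac{\Phi_1}K+12\eta\Big)=O\Big(H\eta+\frac{H^4S(A+B)L^{10}}{\eta K}\Big).$$
The implied constant does not depend on $C_1$. The gap is therefore at most $\varepsilon$ if $C_1$ is large and $K\ge C_2H^5S(A+B)L^{10}/\varepsilon^2$ for a suitable constant $C_2$.

In small mode each site stores $O(A+B)$ numbers of $O(L)$ bits. Otherwise its records, logs and output strategies take $O(N_{\max})$ such numbers, since $1/\alpha\le N_{\max}$. Lemma 2 bounds the pools, and $N_{\max}=\widetilde O(H^3/\varepsilon^2)$. This gives the space bound.

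Each visit takes $\widetilde O(1)$ time, using binary search in the logs and in prefix sums of the weights. The remaining work is $\widetilde O(A+B)$ per round, and a finished round contains at least $HW$ visits. Initialization is negligible. This proves Theorem 1. ∎

## 5 Conclusion

Self-play needs essentially the memory required to write down its answer, namely $\widetilde\Theta(SH\min\{A,B,H^3/\varepsilon^2\})$ bits. Two questions remain open. The first is whether the sample complexity of Theorem 1 is attainable with $\widetilde O(SH\min\{A,B\})$ bits when the action sets are very unbalanced. The second is whether its horizon dependence can be improved at optimal space.

## A Additional notation and concentration

Fix a site and a run, and define the following quantities.

- $\psi_{c,t}(a)=\mathbb E_{a,b_t}\,g_c(r+U_t(s')-v)$. In small mode, $U_t$ is defined as in line 8, for the analysis only.
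- $p_t(a)$ is the probability that $\mathrm{check}(a,t)=1$ when $v$ and $(b_u,\kappa_u,U_u)_{u\le t}$ are held fixed. Put $\lambda_t(a)=\sum_{u\le t}p_u(a)$.
- $n_t(a)$ is the number of alarms of $a$ in rounds $1,\dots,t$. Calls made within recounts are not alarms.
- $\sigma_t$ is the episode of the last play visit of round $t$. Put $\overline m_t=\mathbb E_{x_t,y_t}[r+\overline V^{\sigma_t}_{h+1}(s')]$, and define $\underline m_t$ likewise from $\underline V^{\sigma_t}_{h+1}$.

Let $\zeta_h^k$ be the conditional mean of $G^k_{h+1}(s^k_{h+1})$ given the history up to the arrival at $s_h^k$.

We realize the coins in line 11 by independent uniform variables $\omega(a,j)\in[0,1]$, with a separate family for each site, player and run. At its $j$-th alarm, $a$ is admitted if $\omega(a,j)\le2^{\lfloor R/L^2\rfloor-\ell}$.

The event $\mathcal E$ states that the following inequalities hold whenever their terms are defined.

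- **(E1)** If $a$ is pooled throughout an interval $I$ of rounds, then $\prod_{t\in I}\psi_{2,t}(a)\le e^L\prod_{t\in I}g_0(X_t(a))$.
- **(E2)** If $(X'_t)_{t\in I}$ are the answers in the first test of $a$ on a dyadic interval $I$, then $\prod_{t\in I}\psi_{4,t}(a)\le e^L\prod_{t\in I}g_2(X'_t)$.
- **(E3)** If $\lambda_t(a)\le L^3$, then $n_t(a)$ and any recount of $a$ in round $t$ are within $2L^2$ of $\lambda_t(a)$.
- **(E4)** In a finished run, $\sum_t\ln\kappa_t\le\eta\sum_t(\overline m_t-v)+L+1$.
- **(E5)** For each $h$, $\sum_k\zeta_h^k\le(1+1/H)\Phi_{h+1}+4HL$.

**Lemma 5.** $\Pr(\mathcal E)\ge1-\delta/2$.

*Proof.* By Ville's inequality, a nonnegative supermartingale started at $1$ ever exceeds $e^L$ with probability at most $e^{-L}$.

The action pairs queried in an update, a check or a recount are fixed when it begins. We may therefore regard their outcomes as drawn at that moment and revealed at later visits. It is then harmless that the initial states determine when, or whether, those visits occur.

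For $c\in\{0,2\}$ and $|x|\le1$, put $u=g_c(x)-1$. Then
$$\frac1{g_c(x)}=1-u+\frac{u^2}{1+u}\le1-u+2\eta^2x^2=2-g_{c+2}(x).$$
Since $z(2-z)\le1$, every random variable $X\in[-1,1]$ satisfies
$$\mathbb E\,g_{c+2}(X)\cdot\mathbb E\,\frac1{g_c(X)}\le1.\tag{1}$$

With $c=2$, (1) gives (E2).

For (E1), let $\psi'_t$ be the conditional mean of $g_2(X_t(a))$ just before that query is executed. By (1), $\prod_t\psi'_t/g_0(X_t(a))$ is a supermartingale. Moreover $\psi_{2,t}(a)\le\psi'_t$, because $\overline V_{h+1}$ only decreases.

For (E4), replace the current estimate by $\overline V^{\sigma_t}_{h+1}$ in the update queries, and replace the rounding of $\kappa_t$ by the addition of $\xi$. This gives a number $\tilde\kappa_t\ge\kappa_t$. Its conditional mean just before line 5 is
$$1+\xi+\eta(\overline m_t-v)\le e^{\xi+\eta(\overline m_t-v)}.$$
Apply Ville's inequality and use $K\xi\le1$.

Finally, consider adapted variables $Y_j\in[0,1]$ whose conditional means sum to $\Lambda$. For $\theta\in(0,1]$, the processes $\exp(\pm\theta(\sum_jY_j-\Lambda)-\theta^2\Lambda)$ are supermartingales. Hence
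$$\Big|\sum_jY_j-\Lambda\Big|\le\theta\Lambda+L/\theta$$
except with probability $2e^{-L}$. Taking $\theta=1/L$ gives (E3), and taking $\theta=1/(2H)$ gives (E5).

There are at most $10SH(A+B)K^3$ inequalities, so a union bound completes the proof. ∎

## B Proofs of Lemmas 1 and 2

### B.1 Proof of Lemma 1

**Step 1: pooled actions.** Every weight is at least $\xi$, and the weights sum to at most $1+A\xi$. In round $t$ the weight of a pooled action is therefore multiplied by at least $g_0(X_t(a))/((1+A\xi)\kappa_t)$. If $a$ is pooled throughout $I$, it follows that
$$\prod_{t\in I}\frac{g_0(X_t(a))}{\kappa_t}\le\frac{(1+A\xi)^{K+1}}\xi\le e^L.$$
By (E1),
$$\prod_{t\in I}\frac{\psi_{2,t}(a)}{\kappa_t}\le e^{2L}.\tag{2}$$

Steps 2–4 concern the case outside small mode.

**Step 2: admission nearly stops the alarms.** Suppose that $a$ is pooled from round $u+1$ on, and let $t>u$. Consider the dyadic intervals that end in $(u,t]$.

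At most $L$ of them contain $u$. The others, at most $2K$ in number, lie inside $(u,t]$. By (2) and Markov's inequality, a test on any of those fires with probability at most $e^{2L-(4L-1)}\le e^{-L}$. Thus
$$\lambda_t(a)\le\lambda_u(a)+L+1.\tag{3}$$

**Step 3: many alarms force admission.** We claim that for $0\le i\le\ell$,
$$\lambda_t(a)>(i+7)L^2\quad\Longrightarrow\quad\omega\big(a,(i+4)L^2\big)>2^{i-\ell}.\tag{4}$$

Assume the left side, and let $u$ be the first round with $\lambda_u(a)\ge(i+6)L^2$. Then $\lambda_u(a)\le(i+6)L^2+1\le L^3$, and $u<t$.

By (E3), $n_u(a)\ge(i+4)L^2$. Hence alarm number $(i+4)L^2$ occurred in some round $u'\le u$. Two more applications of (E3) show that $\lambda_{u'}(a)\ge(i+2)L^2$ and that the recount at this alarm was at least $iL^2$.

If the coin were at most $2^{i-\ell}$, then $a$ would be pooled from round $u'+1$ on. By (3), this would give $\lambda_t(a)\le(i+6)L^2+L+2\le(i+7)L^2$, a contradiction. This proves (4).

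For $i=\ell$ the right side of (4) is impossible. Together with (E3), this gives
$$\lambda_t(a)\le(\ell+7)L^2,\qquad n_t(a)\le(\ell+9)L^2<L^3.\tag{5}$$

**Step 4: all actions.** The dyadic intervals inside $\{1,\dots,N\}$ have total length at most $NL$. An action therefore needs at most $N$ update queries, $NL$ queries for its first checks, and $NL$ queries for each recount. By (5), the total is at most $2L^4N$. Summing over both players gives $WN$.

Now delete the rounds in which $a$ raised an alarm. Each deleted round contributes at most $\ln\frac{1+\eta}{1-\eta}\le1$ to $\sum_t\ln(\psi_{4,t}(a)/\kappa_t)$.

The remaining rounds form at most $L^3$ intervals, each a disjoint union of at most $L$ dyadic intervals. Each of these dyadic intervals ends in a round without an alarm, so its first test did not fire. By (E2), it contributes at most $5L+1\le6L$. Therefore
$$\sum_{t=1}^N\ln\frac{\psi_{4,t}(a)}{\kappa_t}\le L^3+6L^5\le\Gamma.\tag{6}$$

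**Step 5: conclusion.** In small mode the query bound is immediate, and (6) follows from (2) because $\psi_{4,t}\le\psi_{2,t}$.

In both modes, $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$ gives $\ln g_4(x)\ge\eta x-6\eta^2x^2$. Jensen's inequality and (6) now prove the lemma. ∎

### B.2 Proof of Lemma 2

**Step 1: a short description.** At any moment, let the *record* $\mathcal R$ consist of the following, for every site and player:

- the index of the current run and its baseline $v$;
- the triples written in line 8 during that run;
- the log of changes of the estimate.

A record can be encoded in $D$ bits, where $SH\le D=O(SHN_{\max}L)$.

Let $z$ range over triples (site, player, action), of which there are at most $SH2^\ell$. Let $\lambda(z)$ be the value of $\lambda_t$ at the last recorded round, or zero if there is none. For a fixed game, $\lambda(z)$ is a deterministic function of $\mathcal R$. The record also identifies the coins $\omega(z,j)$ of the current run.

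**Step 2: a union bound over records.** Fix any possible record, and define
$$\mathcal Z_i=\{z:\lambda(z)>(i+7)L^2\},\qquad Y=\#\big\{(z,j):j\le L^3,\ \omega(z,j)\le2^{\lambda(z)/L^2+2-\ell}\big\}.$$
Over the coins alone, each of the following events has probability at most $e^{-D-L}$.

- For a given $0\le i\le\ell$: $\;2^{i-\ell}|\mathcal Z_i|>D+L$, and yet $\omega(z,(i+4)L^2)>2^{i-\ell}$ for every $z\in\mathcal Z_i$.
- $Y>2\,\mathbb EY+D+L$. Here we use $\mathbb Ee^Y\le e^{2\mathbb EY}$.

With probability at least $1-2^D(\ell+2)e^{-D-L}\ge1-\delta/2$, none of these events occurs for any record. This covers the actual record at every time, however it depends on the coins.

**Step 3: counting.** For the actual record, (4) and Step 2 give $2^{i-\ell}|\mathcal Z_i|\le D+L$ for each $i$. Using (5),
$$\sum_z2^{\lambda(z)/L^2-\ell}\le2^7SH+2^8\sum_{i=0}^{\ell-1}2^{i-\ell}|\mathcal Z_i|=O\big(L(D+L)\big).$$
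The number $\mathbb EY$ attached to this record is at most $4L^3$ times this sum. Hence $Y=O(L^4(D+L))$.

An admitted action entered at an alarm numbered $j\le L^3$. By (E3) and (5), the recount at that alarm was at most $\lambda(z)+2L^2$. So the action contributes to $Y$. The pools therefore hold at most $2SH+Y=O(SHN_{\max}L^5)$ actions. ∎

## C Proofs of Lemmas 3 and 4

### C.1 Proof of Lemma 3

**Step 1: an invariant.** The function $\phi(x)=x-12\eta x^2$ is increasing on $[-1,1]$. We show that at all times, for all $h,s,a$,
$$\mathbb E_{a,\nu_h(\cdot|s)}\,\phi\big(r+\overline V_{h+1}(s')-\overline V_h(s)\big)\le0.\tag{7}$$
Initially the argument of $\phi$ is nonpositive. A decrease of $\overline V_{h+1}$ preserves (7).

It remains to consider line 13. It lowers $\overline V_h(s)$ by some $d$ with $0\le d\le\min\{1,-\Delta/2\}$. Put $X=r+\overline V_{h+1}(s')-v$, using the current estimate, which is at most every $U_t$. Since $x-6\eta x^2$ is increasing on $[-1,1]$, Lemma 1 gives $\mathbb E[X-6\eta X^2]\le\Delta$ under $a$ and the new $\nu_h(\cdot|s)$. Using $2(X+d)^2\ge X^2-2d^2$, we obtain
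$$\mathbb E\,\phi(X+d)\le\Delta+d+12\eta d^2\le\Delta+2d\le0 .$$

**Step 2: along an episode.** Let any policy face $\nu$, and put $Y_h=\sum_{j<h}r_j+\overline V_h(s_h)$ and $\theta=48\eta\le1$. For $|x|\le1$,
$$e^{-\theta x}\ge1-\theta x+\theta^2x^2/4=1-\theta\phi(x).$$
By (7), $e^{-\theta Y_h}$ is a submartingale. The total reward $Y_{H+1}$ lies in $[0,1]$, so Hoeffding's lemma gives
$$e^{-\theta\overline V_1(s_1)}\le\mathbb Ee^{-\theta Y_{H+1}}\le e^{-\theta\mathbb EY_{H+1}+\theta^2/8}.$$
Thus $\mathbb EY_{H+1}\le\overline V_1(s_1)+6\eta$. The other inequality is symmetric. ∎

### C.2 Proof of Lemma 4

**Step 1: one run.** Fix a site $(h,s)$. Let $G_{(i)}$ be the value of $G_h(s)$ during run $i$. For a finished run, let $\overline m$ and $\underline m$ be the averages of $\overline m_t$ and $\underline m_t$. Let $\zeta_{(i)}$ be the average of $\zeta_h^k$ over its $HWN_i$ play visits.

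By (E4), $\Delta\le\overline m-v+2\Gamma/(\eta N_i)+\alpha$. Whatever the sign of $\Delta$, the new upper estimate is at most
$$\max\{0,v+\Delta/2+\alpha\}\le\frac{v+\overline m}2+\frac\Gamma{\eta N_i}+2\alpha .$$
The symmetric bound holds for the lower estimate.

For every play visit $k$ of round $t$ we have $k\le\sigma_t$. The monotonicity of $G_{h+1}$ then gives $\overline m_t-\underline m_t\le\zeta_h^k$. Consequently,
$$G_{(i+1)}\le\frac{G_{(i)}+\zeta_{(i)}}2+\frac{2\Gamma}{\eta N_i}+4\alpha.\tag{8}$$

**Step 2: one site.** Let $i^*$ be the first run not finished after $K$ episodes, and put $\Sigma=\sum_{i\le i^*}N_iG_{(i)}$. With $\rho=1/(2H)$ we have $N_{i+1}\le(1+\rho)N_i$ and $(1+\rho)/(1-\rho)\le1+2/H$. Multiply (8) by $N_{i+1}$, sum over $i<i^*$, and rearrange. This gives
$$\Sigma\le\Big(1+\frac2H\Big)\sum_{i<i^*}N_i\zeta_{(i)}+O\Big(H+\sum_{i<i^*}\big(\Gamma/\eta+\alpha N_i\big)\Big).$$

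Only $O(HL)$ runs have $N_i<N_{\max}$. For all other runs, $\Gamma/\eta=\alpha N_i$.

By Lemma 1, run $i$ takes at most $(H+1)WN_i$ visits. If the site is visited $K_{h,s}$ times in all, then $HW\sum_{i<i^*}N_i\le K_{h,s}$. Therefore
$$\sum_{k:s_h^k=s}G_h^k(s)\le(H+1)W\Sigma\le\Big(1+\frac1H\Big)\Big(1+\frac2H\Big)\sum_{k:s_h^k=s}\zeta_h^k+O\Big(\alpha K_{h,s}+\frac{H^2WL\Gamma}\eta\Big).$$

**Step 3: all steps.** Summing over $s$ and using (E5) gives
$$\Phi_h\le\Big(1+\frac1H\Big)^2\Big(1+\frac2H\Big)\Phi_{h+1}+O\Big(\alpha K+\frac{SH^2WL\Gamma}\eta\Big).$$
The $H$-th power of the leading factor is at most $e^4$, and $\Phi_{H+1}=0$. Unrolling the recursion and substituting $\alpha$, $W$ and $\Gamma$ proves the lemma. ∎

## D Proof of Theorem 2

Rewards in this appendix have the original scale.

**Step 1: parameters.** Put $m=\min\{A,B\}$. Let $J$ be the largest even integer not exceeding $\min\{H,m/2\}$. Let $q$ be the largest power of two not exceeding $\min\{m/(2J),(H/(1024\varepsilon))^2\}$. Put $d=Jq$.

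Then $2d\le m$. Each of $J$ and $q$ is at least half its upper bound, so $d=\Omega(\min\{m,H^3/\varepsilon^2\})$. Also put $\theta=J/(4H)\le1/4$ and $H'=\lfloor(H-1)/2\rfloor\ge H/4$.

**Step 2: the games.** One state is absorbing and pays nothing. We call the other $S-1$ states *lanes*.

- At step 1 the game moves to a uniformly random lane.
- At each of steps $2,\dots,H'+1$ it either survives in its lane or is absorbed.
- At each later step a lane is retained and pays $1$.

There are no other rewards.

The max-player has $d$ actions, split into $J$ blocks of size $q$. Fix a $q\times q$ Hadamard matrix $\mathsf H$. An action of the min-player is a choice of a block, a row of $\mathsf H$ and a sign. We identify it with the set $F$ of actions in that block at which the row has that sign. There are $2d$ such actions. Any surplus action of either player is a copy of that player's first action.

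Group the $d$ actions into pairs. At each lane and each step $2,\dots,H'+1$, select one action from every pair, using independent fair bits. This takes $n=(S-1)H'd/2$ bits in all.

At such a site, let $x^\star$ be uniform on the selected actions. The survival probability under $(a,F)$ is
$$\Big(1-\frac1{2H}\Big)\frac{1-\theta\,\mathbf 1[a\in F]}{1-\theta x^\star(F)} .$$
It lies in $(0,1]$, because $\theta x^\star(F)\le2\theta q/d=1/(2H)$.

Under $x^\star$ the survival probability is $1-1/(2H)$ for every $F$. Hence every $\nu$ satisfies
$$V_1^{\dagger,\nu}\ge V_0:=(H-1-H')\Big(1-\frac1{2H}\Big)^{H'}\ge\frac H4 .$$

**Step 3: exploiting a fixed policy.** Fix any policy $\mu$, possibly history-dependent. We construct a deterministic Markov reply in increasing order of $h$, with an arbitrary fixed action at step 1.

At site $(h,s)$, let $x$ be the law of the max-player's action conditional on $s_h=s$, when $\mu$ faces the replies already chosen. It depends only on $\mu$ and the bits of earlier steps.

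In each pair, guess that the action with the larger mass under $x$ is the selected one, breaking ties by a fixed rule. Let $f_{h,s}$ be the fraction of wrong guesses, and put $z=x-x^\star$. A wrongly guessed pair contributes at least $2/d$ to $\|z\|_1$. Therefore $\|z\|_1\ge f_{h,s}$.

Let $z_j$ be the restriction of $z$ to block $j$. We have $\|\mathsf Hz_j\|_\infty\ge\|z_j\|_2\ge\|z_j\|_1/\sqrt q$. So, for every $j$,
$$\max_Fz(F)\ge\frac12\Big(\sum_az_j(a)+\frac{\|z_j\|_1}{\sqrt q}\Big).$$
Averaging over $j$ and using $\sum_az(a)=0$ gives $\max_Fz(F)\ge f_{h,s}/(2J\sqrt q)$.

The reply plays a maximizing $F$. The conditional survival probability is then at most
$$\Big(1-\frac1{2H}\Big)\big(1-\theta z(F)\big)\le\Big(1-\frac1{2H}\Big)\Big(1-\frac{f_{h,s}}{8H\sqrt q}\Big).$$

Let $\bar f$ be the fraction of all $n$ guesses that are wrong. For nonnegative $u_h$ with sum at most one, $\prod_h(1-u_h)\le1-\frac12\sum_hu_h$. Multiplying along each lane and averaging over lanes gives
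$$V_1^{\dagger,\nu}-V_1^{\mu,\dagger}\ge V_0\,\frac{H'\bar f}{16H\sqrt q}\ge\frac{H\bar f}{256\sqrt q}\ge4\varepsilon\bar f .$$

**Step 4: counting outputs.** For a fixed $\mu$, each guess depends only on bits of earlier steps. The number of wrong guesses is therefore binomial with parameters $n$ and $1/2$.

By Step 3, $\mu$ can be part of an $\varepsilon$-approximate equilibrium only if $\bar f\le1/4$. By Hoeffding's inequality, this has probability at most $e^{-n/8}$.

The learner has at most $2^M$ possible outputs, so $2^Me^{-n/8}\ge1/2$. Thus $M\ge n/8-1$, and $n=\Omega(SHd)$. ∎

## E Proof of Theorem 3

By symmetry, assume $A\le B$. We use the rescaled rewards, the grid $\alpha$ and the initial estimates of Section 3.1.

**Step 1: solving a fixed matrix.** Let $Z$ be a matrix with $A$ rows and entries in $[-1,1]$. Suppose that each entry can be estimated to any inverse-polynomial accuracy by averaging polynomially many queries.

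We use the following result of Freund and Schapire (1999). Let the row player run multiplicative weights for $O(\theta^{-2}\log(2A))$ iterations while the column player best responds. Then the two average strategies have duality gap $O(\theta)$. Reading the entries with error $\theta$ adds $O(\theta)$ to this gap.

The row player's side takes $\widetilde O(A)$ bits, and a best response is found by scanning the columns. Take $\theta=\alpha$, and let $n$ be the number of iterations. It remains to store the running average $y$ of the responses.

Whenever the support of $y$ reaches size $A+2$, we reduce it. By Carathéodory's theorem, $Zy$ is a convex combination of some $A+1$ of these columns. So, on one of the $A+2$ subsets of that size, the game $Z(a,b)-(Zy)(a)$ has value at most zero.

Solve these $A+2$ games in turn to accuracy $\alpha/n$ by the same method. In each, the responses fit in $A+1$ counters. Replace $y$ by the resulting strategy $y'$ with the smallest estimated $\max_a(Zy'-Zy)(a)$.

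Each replacement, including rounding of the probabilities, raises every coordinate of $Zy$ by at most $O(\alpha/n)$. The total increase is $O(\alpha)$.

After one more scan, we have strategies $x,y$ and multiples $v^-,v^+$ of $\alpha$ such that
$$v^-\le\min_bZ(x,b),\qquad\max_aZ(a,y)\le v^+,\qquad v^+-v^-=O(\alpha).$$
The procedure uses $\widetilde O(A)$ bits and a polynomial number $W'$ of queries. Its failure probability can be made at most $e^{-L}$.

**Step 2: cycles.** Each site repeats a cycle of $2(H+1)W'$ visits.

- It spends $2W'$ visits applying Step 1 to $\mathbb E_{a,b}[r+\overline V_{h+1}(s')]$ and to $\mathbb E_{a,b}[r+\underline V_{h+1}(s')]$. Call the results $(\overline x,\overline y,\overline v^\pm)$ and $(\underline x,\underline y,\underline v^\pm)$.
- It then plays $(\overline x,\underline y)$ for $2HW'$ visits.

If any estimate at step $h+1$ changed during the cycle, the cycle is discarded. A counter of changes detects this. Otherwise, at the end of the cycle the site makes two updates:

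- if $\overline v^+<\overline V_h(s)$, it sets $(\overline V_h(s),\nu_h(\cdot|s))\leftarrow(\overline v^+,\overline y)$;
- if $\underline v^->\underline V_h(s)$, it sets $(\underline V_h(s),\mu_h(\cdot|s))\leftarrow(\underline v^-,\underline x)$.

A retained cycle coincides with an execution in which the estimates are frozen at the start of the cycle. A union bound therefore shows that all retained solutions are correct with probability at least $1-\delta/2$.

**Step 3: the guarantee.** Monotonicity and backward induction give $V_1^{\dagger,\nu}\le\overline V_1$ and $V_1^{\mu,\dagger}\ge\underline V_1$. After a retained cycle,
$$G_h(s)\le\mathbb E_{\overline x,\underline y}\,G_{h+1}(s')+O(\alpha).$$

The estimates at step $h+1$ change at most $2S/\alpha$ times, so each site discards at most that many cycles. Charge each cycle to the play visits of its predecessor. For the first cycle, and for each cycle that follows a discarded one, use $G_h\le1$ instead.

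The proof of (E5) applies unchanged, and we obtain
$$\Phi_h\le(1+1/H)^2\Phi_{h+1}+O\big(\alpha K+S^2HW'/\alpha+HL\big).$$
Hence $\Phi_1/K=O(\eta)$ for polynomially large $K$. As in Section 4, the output is an $\varepsilon$-approximate Nash equilibrium when $C_1$ is large enough. Each site stores $\widetilde O(A)$ bits. ∎
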